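# A short proof of consistency for slice inverse regression with score functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the finite-sample theorem of Babichev and Bach for sliced inverse regression with a known score function and two observations per slice. We keep their assumptions: a Lipschitz inverse regression curve, a sub-Gaussian response, and residuals with sub-Gaussian coordinates. We give a short self-contained proof, in which one exponential moment replaces Bernstein's inequality, two Rosenthal-type inequalities and a union bound over matrix entries. With $n$ observations in dimension $d$ and failure probability $\delta$, our nuclear-norm bound has a leading term of order $d\sqrt{(d+\log(1/\delta))/n}$. It implies the bound derived by Babichev and Bach, with their constants, once their dimension factor $d$ is corrected to $d^{3/2}$. We show that this correction is necessary in general, and that it can be omitted when $d\le 100\log(12d^2/\delta)$.

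## 1 Introduction

Many regression problems in high dimension become tractable because the response depends on only a few linear combinations of the inputs. A standard model for this situation is

$$y=g(w^\top x)+\varepsilon,$$

where $x\in\mathbb R^d$, the noise $\varepsilon$ is independent of $x$, and both $g$ and $w\in\mathbb R^{d\times k}$ are unknown. The aim is to recover the column span of $w$, called the effective dimension reduction (e.d.r.) space, from $n$ i.i.d. observations $(x_i,y_i)$.

Babichev and Bach [1] combine the slicing method of Li [6] with the score $\ell(x)=-\nabla\log p(x)$ of the input density, used earlier for average derivatives by Stoker [9]. Their main theorem bounds the error of a sliced moment matrix in nuclear norm when $\ell$ is known. This note gives a simpler proof of that theorem, and a sharper bound.

**Slices of two points.** The estimator sorts the sample by response and takes differences within consecutive pairs. Its $\sqrt n$-consistency for ordinary sliced inverse regression was proved by Hsing and Carroll [4] and extended to other slice sizes by Zhu and Ng [12]. The non-asymptotic proof in [1] works entry by entry. It uses Bernstein's inequality, two Rosenthal-type inequalities [3, Theorems 15.10 and 15.11], and a lemma converting moments into tails. We keep its expansion of the error and its treatment of the bias, and replace the rest by one lemma.

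**Conditioning on the responses.** Given the responses, distinct slices are independent. The difficulty is that the residuals are assumed sub-Gaussian only *unconditionally*, so their conditional scale may be unbounded. Tan et al. [10] give a short entrywise analysis of the same type of estimator, for bounded responses and with unspecified constants. It applies a conditional tail bound with a deterministic scale, which the present assumptions do not supply.

We instead bound the conditional exponential moment by a product with one factor per *observation*. This product does not depend on how the observations were paired, so its factors are independent and its expectation is immediate.

**Smoothing the norm.** To treat all entries at once, we replace the nuclear norm by its Moreau envelope [7]. Bernstein-type bounds in normed spaces go back to Yurinskii [11] and Pinelis [8], and this kind of smoothing appears, in dual form, in the work of Juditsky and Nemirovski [5]. Their theorem also requires conditional tail bounds with a deterministic scale. We borrow the smoothing idea and prove the three properties of the envelope that we need. None of the results cited above is used in our proofs.

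## 2 Moments with infinite sample size

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_*$ and $\|\cdot\|_F$ for the nuclear and Frobenius norms. For $K\in\mathbb R^{d\times d}$ and $u,v\in\mathbb R^d$, recall that

$$\|K\|_F\le\|K\|_*\le\sqrt d\,\|K\|_F,\qquad \|uv^\top\|_*=\|u\|\,\|v\|.$$

Define the inverse regression curve $m(y)=\mathbb E(\ell(x)\mid y)$, the residual $\eta=\ell(x)-m(y)$, and the matrices

$$V=\mathbb E\,\eta\eta^\top,\qquad \Lambda=\mathbb E\,m(y)m(y)^\top=\mathbb E\,\ell(x)\ell(x)^\top-V.$$

Under the conditions of [1, Lemma 1], the range of $\Lambda$ lies in the e.d.r. space. The term that requires slicing is $V$, and it is the object of the main theorem.

We call a real variable $\xi$ *$\tau$-sub-Gaussian*, for $\tau>0$, if $\mathbb Ee^{s\xi}\le e^{\tau^2s^2/2}$ for all $s\in\mathbb R$. Our assumptions carry the same labels as in [1]:

**(L1)** The curve $m:\mathbb R\to\mathbb R^d$ is $L$-Lipschitz.

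**(L3)** The variable $y-\mathbb Ey$ is $\tau_y$-sub-Gaussian.

**(L4)** Each coordinate of $\eta$ is $\tau_\eta$-sub-Gaussian.

The linear growth condition (L2) on the score is not needed.

## 3 Estimation from a finite sample

Let $n=2H$, and write $\ell_i=\ell(x_i)$ and $\eta_i=\ell_i-m(y_i)$. The estimator is computed as follows:

- Sort $y_1,\dots,y_n$ in increasing order, breaking ties by index.
- For $h=1,\dots,H$, let $i_h$ and $j_h$ be the indices of the observations of ranks $2h-1$ and $2h$.
- Return $\displaystyle \hat V=\frac1n\sum_{h=1}^H(\ell_{i_h}-\ell_{j_h})(\ell_{i_h}-\ell_{j_h})^\top$.

The matrices $\hat V$ and $V$ are those denoted $\hat V_1$ and $V_1$ in the proof of [1, Theorem 1]. Our main result is the following (see Appendix A for the proof).

**Theorem 1.** *Assume (L1), (L3) and (L4), and let $n$ be even. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

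$$\|\hat V-V\|_*\le 12\,d\tau_\eta^2\left(\sqrt{\frac{2d}{n}}+2\sqrt{\frac{\log(4/\delta)}{n}}+\frac{\log(4/\delta)}{n}\right)+\frac{8L^2\tau_y^2+16L\tau_y\tau_\eta\sqrt d}{n}\,\log\frac{8dn}{\delta}.\tag{1}$$

**Comparison with the original bound.** Let $\rho=\log(12d^2/\delta)$ and

$$\mathcal B(D)=\frac{195D\tau_\eta^2}{\sqrt n}\sqrt\rho+\frac{155D\tau_\eta^2}{n}\rho^2+\frac{8L^2\tau_y^2+16L\tau_y\tau_\eta\sqrt d+2d\tau_\eta^2}{n}\log\frac{16d^2n}{\delta}.$$

The proof in [1] concludes with the bound $\mathcal B(d)$, for $\delta<1/n$. We take that last display as the statement of the theorem, because all its symbols are defined.

The heading of the theorem differs from it in two ways besides notation. It has $d^2$ in the first two terms, which is a weaker claim. It also omits $n$ from the last logarithm. We keep this $n$, as the proof in [1] does; for $\delta<1/n$ it changes the last term by a factor of at most two.

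**Corollary 1.** *Under the assumptions of Theorem 1, for every $\delta\in(0,1)$, we have $\|\hat V-V\|_*\le\mathcal B(D)$ with probability at least $1-\delta$ whenever*

$$D\ge d\,\max\Big\{1,\sqrt{d/(100\rho)}\Big\}.$$

*In particular, $D=d^{3/2}$ and $D=d^2$ are always allowed, and $D=d$ is allowed when $d\le100\rho$.*

The last condition holds, for instance, for all $d\le1800$ and $\delta\le1/2$. Some such condition is unavoidable. The factor $d$ in [1] comes from the inequality $\|K\|_*\le d\max_{a,b}|K_{ab}|$, which fails for Hadamard matrices, and the bound $\mathcal B(d)$ is itself false in large dimension:

**Proposition 1.** *Let $d=n$ be even, $x\sim\mathcal N(0,I_d)$, and $y=e_1^\top x+\varepsilon$ with $\varepsilon\sim\mathcal N(0,1)$ independent of $x$. Then (L1)–(L4) hold with $L=1/2$, $\tau_y^2=2$ and $\tau_\eta=1$, and $\|\hat V-V\|_*\ge n/4$ for every sample. Consequently, for each fixed $\alpha<3/2$, the bound $\mathcal B(d^\alpha)$ with $\delta=1/(2n)$ fails with probability one for all large $n$.*

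**From $V$ to $\Lambda$.** Sections 2 and 3 of [1] use the symbols $V_1$ and $\hat V_1$ for a different pair, namely $\Lambda$ and the second moment of the slice means. For slices of two points, the latter matrix equals $\hat\Lambda+\hat V/2$, where

$$\hat\Lambda=\frac1n\sum_{i=1}^n\ell_i\ell_i^\top-\hat V.$$

The term $\hat V/2$ does not vanish as $n$ grows, so the appropriate estimator of $\Lambda$ is $\hat\Lambda$. Our proof covers it as well.

**Corollary 2.** *Under the assumptions of Theorem 1, suppose also that each coordinate of $\ell(x)$ is $\tau_\ell$-sub-Gaussian. Then, with probability at least $1-5\delta/4$, the error $\|\hat\Lambda-\Lambda\|_*$ is at most the right-hand side of (1) with the prefactor $12d\tau_\eta^2$ replaced by $d(12\tau_\eta^2+4\tau_\ell^2)$.*

These comments concern the short version [1]. To our recollection, the journal version [2] already uses the power $d^{3/2}$ and an estimator of the form $\hat\Lambda$. We have not checked this against its text, and we claim no priority for either correction.

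## 4 Conclusion

For a known score and two points per slice, the finite-sample analysis of [1] reduces to one Chernoff bound, applied twice, and a telescoping sum. The argument also removes the restriction $\delta<1/n$ and the squared logarithm. Its lemma applies to any partition chosen from the responses, and may therefore be useful for other sliced moments. Scores learned from the same data remain outside its scope.

## A Proof of consistency

We begin with the auxiliary lemma.

**Lemma 1.** *Let $(y_i,z_i)$, $i=1,\dots,n$, be independent pairs with $z_i\ge0$ and $\mathbb Ee^{z_i}\le2$. Let $B_1,\dots,B_N$ be a partition of $\{1,\dots,n\}$ determined by $Y=(y_1,\dots,y_n)$. Let $X_1,\dots,X_N$ be random $d\times d$ matrices that are independent and centered given $Y$, with $\|X_h\|_*\le\max_{i\in B_h}z_i$. Then for every $t>0$, with probability at least $1-e^{-t}$,*

$$\Big\|\sum_hX_h\Big\|_*\le\sqrt{2dn}+2\sqrt{nt}+t.$$

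**Proof.** For $\gamma>0$, define

$$F(K)=\inf_{M\in\mathbb R^{d\times d}}\big\{\|M\|_*+\gamma\|K-M\|_F^2\big\}.$$

Then $F(0)=0$, and for every fixed $K$:

- (a) $\|K\|_*\le F(K)+d/(4\gamma)$, because $\|K\|_*\le\|M\|_*+\sqrt d\,\|K-M\|_F$ and $\sqrt d\,r\le\gamma r^2+d/(4\gamma)$.
- (b) $|F(K+X)-F(K)|\le\|X\|_*$, by substituting $M\pm X$ for $M$.
- (c) $\mathbb EF(K+X)\le F(K)+\gamma\,\mathbb E\|X\|_F^2$ for centered $X$, because $\mathbb E\|K+X-M\|_F^2=\|K-M\|_F^2+\mathbb E\|X\|_F^2$ for each $M$.

Let $\varphi(r)=e^r-1-r=\sum_{p\ge2}r^p/p!$. Fix $\lambda\in(0,1]$ and set $\kappa=2\lambda\gamma+\lambda^2$. For centered $X$, put $\Delta=F(K+X)-F(K)$. By (b) and the series, $\varphi(\lambda\Delta)\le\lambda^2\varphi(\|X\|_*)$. By (c), $\mathbb E\Delta\le2\gamma\,\mathbb E\varphi(\|X\|_*)$. Hence

$$\mathbb Ee^{\lambda\Delta}=1+\lambda\,\mathbb E\Delta+\mathbb E\varphi(\lambda\Delta)\le1+\kappa\,\mathbb E\varphi(\|X\|_*).\tag{2}$$

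Let $S=\sum_hX_h$ and $q_i=\mathbb E(\varphi(z_i)\mid Y)=\mathbb E(\varphi(z_i)\mid y_i)$. The $q_i$ are independent and non-negative, and $\mathbb Eq_i\le\mathbb Ee^{z_i}-1\le1$. Since $\varphi$ is non-negative and increasing on $[0,\infty)$, we have $\varphi(\|X_h\|_*)\le\sum_{i\in B_h}\varphi(z_i)$.

Condition on $Y$ and apply (2) to $X=X_h$ and $K=X_1+\dots+X_{h-1}$, successively for $h=N,\dots,1$. This gives

$$\mathbb E\big(e^{\lambda F(S)}\mid Y\big)\le\prod_{h=1}^N\Big(1+\kappa\sum_{i\in B_h}q_i\Big)\le\prod_{i=1}^n(1+\kappa q_i).$$

The partition has disappeared from the right-hand side. Taking expectations, we get $\mathbb Ee^{\lambda F(S)}\le(1+\kappa)^n\le e^{n\kappa}$. By Markov's inequality and (a), with probability at least $1-e^{-t}$,

$$\|S\|_*\le\frac d{4\gamma}+2n\gamma+n\lambda+\frac t\lambda.$$

Choose $\gamma=\sqrt{d/(8n)}$ and $\lambda=\sqrt t/(\sqrt n+\sqrt t)$. The first two terms then sum to $\sqrt{2dn}$, and the last two to at most $2\sqrt{nt}+t$. $\square$

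We can now prove the main theorem.

**Proof of Theorem 1.** Put $\mu_h=m(y_{i_h})-m(y_{j_h})$ and $\nu_h=\eta_{i_h}-\eta_{j_h}$. Expanding $\ell_{i_h}-\ell_{j_h}=\mu_h+\nu_h$ gives

$$n(\hat V-V)=T_1-T_2-T_2^\top+T_3,$$

where

$$T_1=\sum_{i=1}^n(\eta_i\eta_i^\top-V),\qquad T_2=\sum_{h=1}^H\eta_{i_h}\eta_{j_h}^\top,\qquad T_3=\sum_{h=1}^H\big(\mu_h\mu_h^\top+\mu_h\nu_h^\top+\nu_h\mu_h^\top\big).$$

**Bounding $T_1$ and $T_2$.** We use the classical Gaussian linearization. If $\xi$ is a coordinate of $\eta$ and $G$ is an independent standard Gaussian variable, then (L4) gives

$$\mathbb Ee^{\xi^2/(4\tau_\eta^2)}=\mathbb Ee^{G\xi/(\sqrt2\,\tau_\eta)}\le\mathbb Ee^{G^2/4}=\sqrt2.$$

Let $b=4d\tau_\eta^2$. Jensen's inequality, applied first to the average over coordinates and then to the expectation, gives $\mathbb Ee^{\|\eta\|^2/b}\le\sqrt2$ and $e^{\mathbb E\|\eta\|^2/b}\le\sqrt2$. Therefore

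$$z_i=\big(\|\eta_i\|^2+\mathbb E\|\eta\|^2\big)/b\qquad\text{satisfies}\qquad\mathbb Ee^{z_i}\le2.$$

We apply Lemma 1 twice, with these $z_i$ and $t=\log(4/\delta)$.

- For $T_1$, take singleton blocks, a constant conditioning variable, and $X_i=(\eta_i\eta_i^\top-V)/b$. These matrices are independent and centered, and $\|X_i\|_*\le z_i$ since $\|V\|_*=\mathbb E\|\eta\|^2$.
- For $T_2$, take $B_h=\{i_h,j_h\}$ and $X_h=\eta_{i_h}\eta_{j_h}^\top/b$. Given the responses, the slices are fixed and the $\eta_i$ are independent and centered, so the $X_h$ are also independent and centered. Moreover, $\|X_h\|_*=\|\eta_{i_h}\|\,\|\eta_{j_h}\|/b\le\max(z_{i_h},z_{j_h})$.

Thus, with probability at least $1-\delta/2$,

$$\|T_1\|_*+2\|T_2\|_*\le12d\tau_\eta^2\big(\sqrt{2dn}+2\sqrt{nt}+t\big).\tag{3}$$

**Bounding $T_3$.** Let $u=\log(8dn/\delta)$. By (L3), (L4) and the sub-Gaussian tail bound, outside an event of probability at most $2n(d+1)e^{-u}\le\delta/2$, every $|y_i-\mathbb Ey|$ is at most $\tau_y\sqrt{2u}$ and every coordinate of every $\eta_i$ is at most $\tau_\eta\sqrt{2u}$ in absolute value. In that case $\|\nu_h\|\le2\tau_\eta\sqrt{2du}$ for all $h$. Since the slices are consecutive, (L1) gives

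$$A:=\sum_h\|\mu_h\|\le L\big(\max_iy_i-\min_iy_i\big)\le2L\tau_y\sqrt{2u}.$$

Hence

$$\|T_3\|_*\le A^2+2A\max_h\|\nu_h\|\le\big(8L^2\tau_y^2+16L\tau_y\tau_\eta\sqrt d\big)\,u.\tag{4}$$

Adding (3) and (4) and dividing by $n$ proves (1). $\square$

## B Proofs of the remaining statements

### B.1 Proof of Corollary 1

We compare (1) with $\mathcal B(D)$ term by term. We have $1\le\log(4/\delta)\le\rho$, $d\le D$ and $d^{3/2}\le10D\sqrt\rho$. Therefore

$$12d\big(\sqrt{2d}+2\sqrt{\log(4/\delta)}\big)\le(120\sqrt2+24)D\sqrt\rho\le195D\sqrt\rho.$$

The other terms are covered by $12d\log(4/\delta)\le155D\rho^2$ and $8dn\le16d^2n$. $\square$

### B.2 Proof of Proposition 1

Here $\ell(x)=x$, $m(y)=ye_1/2$, and $\eta\sim\mathcal N(0,V)$ with $V=\operatorname{diag}(1/2,1,\dots,1)$, which gives (L1)–(L4). The matrix $\hat V$ has rank at most $n/2$, so the orthogonal projector $P$ onto its kernel has rank at least $n/2$. Hence

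$$\|V-\hat V\|_*\ge\operatorname{tr}\big[P(V-\hat V)\big]=\operatorname{tr}(PV)\ge n/4.$$

For $d=n$, $\delta=1/(2n)$ and $\alpha<3/2$, we have $\mathcal B(d^\alpha)=O\big(n^{\alpha-1/2}\sqrt{\log n}+\log n\big)=o(n)$. $\square$

### B.3 Proof of Corollary 2

We have

$$\hat\Lambda-\Lambda=\frac1n\sum_{i=1}^n\big(\ell_i\ell_i^\top-\mathbb E\,\ell_i\ell_i^\top\big)-(\hat V-V).$$

The bound on $T_1$ used only that the vectors are i.i.d. with sub-Gaussian coordinates. It therefore applies to the $\ell_i$: with probability at least $1-\delta/4$, the first term has nuclear norm at most $4d\tau_\ell^2\big(\sqrt{2dn}+2\sqrt{nt}+t\big)/n$, where $t=\log(4/\delta)$. Theorem 1 bounds the second term. $\square$
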